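# On the Critical Number of Simulations of Iterated Monte Carlo Maximum Likelihood for Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monte Carlo maximum likelihood (MCML) maximizes an importance sampling estimate of the likelihood, built from latent variables simulated at one parameter value. When that value is fixed, the cost is known to be exponential in the sample size. Whether Geyer's proposal to iterate the method removes this cost was left open. We answer the question for complete data in a full exponential family of dimension $d$, with $s$ fresh exact simulations and a global maximization at each round. We assume local quadratic behavior, quadratic decay of the log-likelihood, bounded conditional variances, and a starting region in which EM makes steady progress.

For bounded $d$, any diverging $s$ gives an efficient estimate after a logarithmic number of rounds. When $d\to\infty$ and a nonvanishing share of the information is missing, the cost is exponential in $d$. We find the sharp threshold for $\log s$ in a single run started within a bounded multiple of the statistical error. Its minimum $L_0$ is of order $d$, and below it MCML fails even when started at the exact maximum likelihood estimate. Above $4L_0$ the iteration succeeds from the whole starting region, and the constant 4 is optimal. When all fractions of missing information are asymptotically equal, we also obtain the exact threshold of the iteration and its limiting error. Below $L_0$, this error increases with the number of simulations.

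**Keywords**

Importance Sampling, Missing Information, Monte Carlo Maximum Likelihood, Phase Transition, Stochastic EM

**Running Headline**

Iterated Monte Carlo Maximum Likelihood

## 1 Introduction

Monte Carlo maximum likelihood (MCML), due to Geyer and Thompson (1992), replaces an intractable likelihood by a simulated one. In a latent variable model, one draws $s$ copies of the latent vector given the data, under a parameter value $\varphi$, and maximizes the average of the complete likelihood ratios. Geyer (1994) proved convergence as $s\to\infty$ for a fixed data set.

Douc, Cappé, Moulines and Robert (2002) let the sample size $n$ grow. They found that a fixed $\varphi$ calls for exponentially many simulations in $n$, and recommended a $\sqrt n$-consistent starting value. The natural way to get one is to iterate, each maximizer serving as the next $\varphi$, as proposed by Geyer (1996). Douc *et al.* point out in their conclusion that their analysis does not cover this procedure. The difficulty is that the early rounds take place where the importance sampling approximation is invalid.

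Later work treats different questions. Sung and Geyer (2007) use a separate Monte Carlo average for each observation. Miasojedow *et al.* (2016) study intractable normalizing constants. Nielsen (2000) analyzes the Stochastic EM algorithm of Celeux and Diebolt (1985), which is the case $s=1$ of the iteration. All three keep the dimension fixed. For a single integral, Bengtsson, Bickel and Li (2008) describe the collapse of importance weights in high dimension. Chatterjee and Diaconis (2018) show that, when the log-weights concentrate, the critical value of $\log s$ is the Kullback divergence between target and proposal (see also Block and Shetty, 2026).

This last result suggests that MCML becomes cheap once $\varphi$ is close to the maximum likelihood estimate (MLE). We show that this is true in bounded dimension and false in growing dimension. The maximization can fit one simulated vector and ignore all the others, and preventing this has an exponential cost that no number of rounds removes. A related effect in off-policy learning is called propensity overfitting by Swaminathan and Joachims (2015).

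Section 2 describes the method and the hypotheses, and Section 3 discusses a Gaussian example. Section 4 gives the sharp threshold for one run in growing dimension. Section 5 deals with the iteration. In bounded dimension, every diverging $s$ suffices. In growing dimension, with a nonvanishing share of missing information, the critical value of $\log s$ lies between $L_0$ and $4L_0$, where

$$L_0=\inf_{1<\beta<1/\rho_1}\frac{-\sum_{j=1}^d\log(1-\beta\rho_j)}{2(\beta-1)}\tag{1}$$

and $\rho_1\ge\dots\ge\rho_d$ are the fractions of missing information. When these fractions are asymptotically equal, the critical value is determined exactly.

The proofs borrow three ideas. Integrating a maximized likelihood over the sample space goes back to Shtarkov (1987). The competition between the bulk of an exponential sum and its largest term is that of the random energy model of Derrida (1981), which Lucibello and Mézard (2024) apply to a similar landscape in associative memories. Our change of measure arguments follow Chatterjee and Diaconis (2018).

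Throughout, the complete data belong to a full exponential family satisfying the regularity conditions of Section 2.2. The simulations are exact, independent and renewed at each round. As in Douc *et al.*, the MCML estimate is the global maximizer of the simulated likelihood, so versions with a trust region are not covered. The observations need not be independent.

## 2 The iterated method

### 2.1 The algorithm

We work conditionally on the observations $y$. All quantities may depend on $n$, which is dropped from the notation, and limits are taken as $n\to\infty$. The complete density is

$$f(y,z;\theta)=f_0(y,z)\exp\{\theta\cdot T(y,z)-A(\theta)\},\qquad\theta\in\Theta\subset\mathbb R^d,$$

where $\Theta$ is closed and lies in the interior of the natural parameter space. Put

$$\Lambda(\theta)\triangleq\log\int f_0(y,z)e^{\theta\cdot T(y,z)}\mu(dz).$$

The likelihood is $e^{\Lambda-A}$. The conditional density of the latent vector is $p_\theta=f_0e^{\theta\cdot T-\Lambda(\theta)}$, and $P_\theta$, $E_\theta$ refer to this density.

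We assume that the MLE is interior to $\Theta$. After affine changes of $\theta$ and $T$, and multiplication of $f$ by a constant, we may suppose that **the MLE is $0$** and that

$$A(0)=\Lambda(0)=0,\qquad\nabla A(0)=\nabla\Lambda(0)=0,\qquad\nabla^2A(0)=I.$$

These changes do not affect the algorithm. The matrix $R\triangleq\nabla^2\Lambda(0)$ is then the fraction of missing information of Dempster, Laird and Rubin (1977). Its eigenvalues are $\rho_1\ge\dots\ge\rho_d\ge0$, and the observed information is $I-R$. The loss of log-likelihood at $\theta$ is

$$\Delta(\theta)\triangleq A(\theta)-\Lambda(\theta)\ge0.$$

A run of MCML from $\varphi$ draws $s$ independent latent vectors from $p_\varphi$, with statistics $T_1,\dots,T_s$. It returns a maximizer $\tilde\theta$ over $\Theta$ of

$$\hat l(\theta)\triangleq\frac1s\sum_{k=1}^sw(\theta,T_k),\qquad w(\theta,T)\triangleq e^{(\theta-\varphi)\cdot T-A(\theta)+\Lambda(\varphi)}=e^{-\Delta(\theta)}\frac{p_\theta}{p_\varphi}.\tag{2}$$

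This is the usual simulated likelihood ratio, scaled by a constant so that its mean is $e^{-\Delta(\theta)}$. We assume that a measurable maximizer exists, as it does when $\Theta$ is compact or $A$ is quadratic. Iterated MCML starts from $\theta_0$ and takes for $\theta_{t+1}$ the output of a new run from $\varphi=\theta_t$. We write $L\triangleq\log s$.

An estimate is called *efficient* if its norm tends to $0$ in probability. Every linear contrast then differs from its value at the MLE by a vanishing fraction of its standard error. For comparison, the statistical error of the MLE itself is of order $\sqrt d$ in these coordinates.

### 2.2 Hypotheses

Let $K\ge2$ be a constant.

**(H1)** For some $r_n\to\infty$, the ball $\{|\theta|\le r_n\sqrt d\}$ lies in $\Theta$, and the supremum $\epsilon_n$ of $\|\nabla^2A-I\|+\|\nabla^2\Lambda-R\|$ over this ball tends to $0$. Here $\|\cdot\|$ is the operator norm.

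**(H2)** $\Delta(\theta)\ge|\theta|^2/(2K)$ on $\Theta$. At every point at distance less than $3\sqrt d$ from $\Theta$, $\Lambda$ is finite and $\nabla^2\Lambda\le KI$.

Note that (H2) gives $\rho_1\le1-1/K$. The next condition is needed only for distant starting points. It says that, on a level set of the likelihood, the gain guaranteed by an EM step is a fixed fraction of the remaining loss.

**(H3)** There is $\bar\Delta\in(0,\infty]$, with $\bar\Delta/d\to\infty$, such that every $\varphi\in\Theta$ with $\Delta(\varphi)\le\bar\Delta$ satisfies

$$G(\varphi)\triangleq\sup_{\theta\in\Theta}\{(\theta-\varphi)\cdot\nabla\Lambda(\varphi)-A(\theta)+A(\varphi)\}\ge\Delta(\varphi)/K.$$

The results in growing dimension also assume

**(H4)** $d\to\infty$ and $\operatorname{tr}R\ge d/K$.

**Proposition 1**

(a) *Let the complete data be i.i.d. from a fixed minimal exponential family with open natural parameter space. Let $\Theta$ be compact and convex, with the true value $\theta_*$ in its interior. Suppose that the observed model is identifiable on $\Theta$ and has nonsingular Fisher information at $\theta_*$. Let $\mathcal K(\theta)$ be the Kullback divergence from the true law of one observation to its law under $\theta$. If $\theta_*$ is the only fixed point of the population EM map in $\{\mathcal K\le\delta\}$, then (H1)–(H3) hold almost surely for large $n$, with $\bar\Delta=n\delta'$ for any $\delta'\in(0,\delta)$.*

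(b) *Consider probit regression with its usual Gaussian latent variables, i.i.d. $N(0,I_d)$ covariates, a true parameter of bounded norm and $\Theta=\mathbb R^d$. If $d\to\infty$ and $d/n\to0$, then (H1)–(H4) hold with $\bar\Delta=\infty$, on events whose probability tends to one.*

## 3 A simple illustration

### 3.1 Asymptotic results

Take $d$ independent copies of the bivariate normal example of Douc *et al.*, each with its own unknown mean and with correlation $\sqrt\rho$ between the observed and latent variables. In our coordinates, $A(\theta)=|\theta|^2/2$ and $\Lambda(\theta)=\rho|\theta|^2/2$. At the true parameter, $2\Delta$ has a $\chi^2_d$ distribution. Thus $2\Delta(\theta_t)/d$ compares the squared Monte Carlo error with the mean squared statistical error.

Suppose that we simulate at the MLE itself. Then $T_k\sim N(0,\rho I)$ and

$$\hat l(\theta)=\sum_{k=1}^s\frac{e^{|T_k|^2/2}}{s}\,e^{-|\theta-T_k|^2/2}.$$

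The value $\hat l(0)=1$ is exact. However, each simulation adds a bump centered at $T_k$, of typical height about $e^{\rho d/2}/s$, and the maximization finds the tallest one. Increasing $s$ lowers each bump but also produces more extreme simulations. The threshold (1) is the point at which the first effect overtakes the second.

Douc *et al.* use the correlation $0.9$, that is, $\rho=0.81$. Let $d\to\infty$ and $L/d\to\gamma>0$. The results of Section 5 give three regimes, separated by $\gamma_0\approx8.66$ and $\gamma_1\approx21.6$:

- for $\gamma<\gamma_0$, the iteration fails from every starting point;
- for $\gamma_0<\gamma<\gamma_1$, the outcome over subexponentially many rounds depends on the starting point;
- for $\gamma>\gamma_1$, the iteration succeeds from every starting point.

### 3.2 Comparison with stochastic versions of EM

For Stochastic EM, the stationary mean of $2\Delta/d$ in this example is $\rho/(1+\rho)\approx0.45$. The Monte Carlo EM algorithm of Wei and Tanner (1990) moves to the average of the $T_k$. This divides the stationary mean by $s$, so that $s/d\to\infty$ is enough for efficiency.

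Iterated MCML has the same input at each round and behaves in the opposite way. By Theorem 4, its limiting value of $2\Delta/d$ starts at $0.45$ as $\gamma\downarrow0$ and increases to about $1.35$ at $\gamma_0$. Along the failing branch, it reaches about $2.58$ at $\gamma_1$.

## 4 Asymptotic properties of a single run

Let $\varphi_j$ be the coordinates of $\varphi$ in an eigenbasis of $R$. For $0\le\beta<1/\rho_1$, define

$$\Psi(\beta)\triangleq-\frac12\sum_j\log(1-\beta\rho_j)+\frac{\beta(\beta-1)}2\sum_j\frac{\rho_j(1-\rho_j)}{1-\beta\rho_j}\,\varphi_j^2,\tag{3}$$

and put

$$L_*(\varphi)\triangleq\inf_{1<\beta<1/\rho_1}\frac{\Psi(\beta)}{\beta-1}.$$

**Theorem 1** *Assume (H1), (H2) and (H4). Let $|\varphi|\le r\sqrt d$, with $r$ fixed, and let $\varepsilon\in(0,1)$.*

(a) *If $L\ge(1+\varepsilon)L_*(\varphi)$, then $\sup_\Theta|\hat l-e^{-\Delta}|\to0$ in probability, and $\tilde\theta$ is efficient.*

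(b) *If $L\le(1-\varepsilon)L_*(\varphi)$, then $|\tilde\theta|^2\ge cd$ with probability tending to one, where $c>0$ depends only on $K$, $r$ and $\varepsilon$.*

At the threshold, the Monte Carlo error thus drops from the order of the whole statistical error to $o(1)$. Since the theorem is conditional on the data, $\varphi$ may depend on them in any way.

From (3), $L_*(0)=L_0$ and

$$L_*(\varphi)\ge L_0+\tfrac12\varphi^TR\varphi,\qquad L_0\ge\tfrac12\operatorname{tr}R.\tag{4}$$

Up to $o(d)$, the term $\varphi^TR\varphi/2$ is the Kullback divergence of $p_0$ from $p_\varphi$, which governs the cost of evaluating the likelihood at the MLE. Locating the MLE by maximizing $\hat l$ costs exponentially more.

## 5 Asymptotic behavior of the iterated method

Let $C_K$ be a sufficiently large constant depending only on $K$. We call the starting point $\theta_0$ and the number of rounds $t$ *admissible* if

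$$\Delta(\theta_0)\le\bar\Delta,\qquad t\ge t_0\triangleq C_K\log\{2+\Delta(\theta_0)/d\},\qquad\log t=o(\bar\Delta^{1/2}).$$

The last condition prevents rare escapes from the level set in (H3). It is void when $\bar\Delta=\infty$.

### 5.1 Bounded dimension

**Theorem 2** *Assume (H1)–(H3), with $d$ bounded. If $s\to\infty$, at any rate, then $\theta_t$ is efficient for all admissible $(\theta_0,t)$.*

In the setting of Proposition 1(a), any fixed starting point with $\mathcal K<\delta$ is admissible with $t=\lceil C\log n\rceil$, for a suitable $C$. The iteration then has the limit law of the MLE, with a total number of simulations that exceeds $\log n$ by an arbitrarily slowly diverging factor. No preliminary consistent estimate is required.

### 5.2 Growing dimension

**Theorem 3** *Assume (H1)–(H4) and let $\varepsilon\in(0,1)$.*

(a) *If $L\le(1-\varepsilon)L_0$, there is $c>0$ such that, for all admissible $(\theta_0,t)$, $|\theta_t|^2\ge cd$ with probability tending to one.*

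(b) *If $L\ge(1+\varepsilon)L_0$, there is $\delta>0$ such that $\theta_t$ is efficient whenever $|\theta_0|^2\le\delta d$, $t\ge1$ and $\log t=o(d)$.*

(c) *If $L\ge(4+\varepsilon)L_0$, then $\theta_t$ is efficient for all admissible $(\theta_0,t)$.*

The factor 4 has a geometric meaning. Once the likelihood at the MLE is correctly evaluated, the next iterate lies, to first order, in the ball of radius $\sqrt{2L_0}$. A run from the edge of this ball may have to suppress spurious peaks on the opposite side, at twice that distance.

### 5.3 Equal fractions of missing information

Fix $\rho\in(0,1)$ and put $\bar\rho\triangleq1-\rho$. The function

$$\Gamma(z)\triangleq\frac12\left\{\frac{(1+\rho)(z-\bar\rho)}{\bar\rho\,(2-z)}-\log\frac z{\bar\rho}\right\},\qquad\bar\rho<z<2,$$

increases from $0$ to $\infty$. Let $z_0>1$ and $z_1\in(1,2)$ be the unique solutions of

$$z_0-1=\log\frac{z_0}{\bar\rho},\qquad\frac{z_1-1}{2-z_1}=\log\frac{z_1}{\bar\rho},$$

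and define

$$\gamma_0\triangleq\frac{\rho z_0}{2\bar\rho},\qquad\gamma_1\triangleq\Gamma(z_1),\qquad u_\gamma\triangleq\frac{\rho}{2-\Gamma^{-1}(\gamma)}.$$

Differentiating (1) shows that $L_0=\gamma_0d$ when $R=\rho I$. The function $u_\gamma$ is strictly increasing, with limit $\rho/(1+\rho)$ as $\gamma\downarrow0$.

**Theorem 4** *Assume (H1)–(H4), $\|R-\rho I\|\to0$ and $L/d\to\gamma\in(0,\infty)$.*

(a) *If $\gamma<\gamma_0$, then $2\Delta(\theta_t)/d\to u_\gamma$ in probability for all admissible $(\theta_0,t)$ with $t-t_0\to\infty$.*

(b) *If $\gamma<\gamma_1$, there is $\delta>0$ such that the same limit holds whenever $|2\Delta(\theta_0)/d-u_\gamma|\le\delta$, $t\to\infty$ and $\log t=o(d)$.*

(c) *If $\gamma>\gamma_1$, then $\theta_t$ is efficient for all admissible $(\theta_0,t)$ with $t-t_0\to\infty$.*

*Moreover, $\gamma_1>\gamma_0$, and $\gamma_1/\gamma_0\to4$ as $\rho\to1$.*

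The example of Section 3 satisfies the hypotheses for every $\rho$. Part (b) therefore shows that the constant 4 in Theorem 3(c) cannot be lowered.

## 6 Conclusion

Under our hypotheses, iteration removes the exponential dependence of MCML on the sample size. What remains is an exponential dependence on the missing information, measured by $L_0$. It is harmless asymptotically in a fixed regular model, but it makes the method impractical in problems as ordinary as probit regression with many covariates. A better initialization does not remove it, since the obstruction is present at the MLE.

For a general spectrum, we have located the threshold for convergence from every admissible start only within a factor of 4. Curved families, Markov chain simulation and the regime where $d$ is proportional to $n$ outside the Gaussian case are not treated. Finally, the lower bounds concern global maximization of (2), which gives a reason to restrict each maximization when the dimension is large.

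# Appendix

Constants $c,C>0$ may change from line to line, and we pass to subsequences when convenient. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $e^{-cd}$ for large $n$. In a random inequality, an error $o(d)$ means that the inequality holds with error $\eta d$ for every fixed $\eta>0$.

A statement proved for every deterministic sequence $|\varphi|\le r\sqrt d$ holds uniformly on this ball, as is seen by choosing a nearly worst point for each $n$. It therefore applies to a random iterate, by conditioning on the past. For $B\subset\Theta$ we write $W_B(T)\triangleq\sup_{\theta\in B}w(\theta,T)$.

## A Proofs of Section 4

### A.1 Two uniform bounds

The unit sphere has a $1/2$-net with at most $5^d$ points. Hence any random vector $X$ satisfies, for $a>0$,

$$Ee^{a|X|}\le5^d\sup_{|e|=1}Ee^{2ae\cdot X}.\tag{5}$$

**Lemma 1** *Under (H2), for $\eta\in(0,1]$ and all $\varphi\in\Theta$,*

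$$E\sup_{\theta\in\Theta}e^{(1-\eta)\Delta(\theta)}\hat l(\theta)\le e^{Cd},$$

*where $C$ depends only on $K$ and $\eta$.*

**Proof.** By (2), the left side is at most $\int\sup_\theta e^{-\eta\Delta(\theta)}p_\theta\,d\mu$. Take a maximal $\sqrt d$-separated subset of $\Theta$. If $a$ is one of its points and $|\theta-a|\le\sqrt d$, convexity of $\Lambda$ gives

$$p_\theta\le p_a\exp\{\sqrt d\,|T-\nabla\Lambda(a)|\}.$$

By (5) and (H2), the right side has integral at most $5^de^{2Kd}$.

At most $(2j+1)^d$ points $a$ satisfy $(j-1)\sqrt d\le|a|<j\sqrt d$. On their balls, $\Delta\ge(j-2)_+^2d/(2K)$. The integral is therefore at most

$$5^de^{2Kd}\Big[\sum_{j\ge1}(2j+1)e^{-\eta(j-2)_+^2/(2K)}\Big]^d.\qquad\square$$

Taking $\eta=1/2$ gives

$$E\sup_{\theta\in\Theta,\ |\theta|\ge r'\sqrt d}\hat l(\theta)\le\exp\{Cd-r'^2d/(4K)\}.\tag{6}$$

Now assume (H1) as well, and let $\varphi=O(\sqrt d)$. Then $\hat l(\varphi)=e^{-\Delta(\varphi)}\ge e^{-Cd}$, so (6) shows that $|\tilde\theta|\le C\sqrt d$ w.o.p. Also, for fixed $a$, for $\theta=O(\sqrt d)$ and for $B$ contained in a centered ball of radius $O(\sqrt d)$, (5) and (2) give

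$$E_\theta e^{a\sqrt d|T|}\le e^{Cd},\qquad W_B(T)\le e^{C\sqrt d|T|+Cd}.\tag{7}$$

In particular, if $L=O(d)$, then $\max_k|T_k|\le C\sqrt d$ w.o.p.

**Lemma 2** *Let $D\triangleq(d+1)\log(2s+1)+\log(4s)$ and $B\subset\Theta$.*

(a) *With probability at least $1-2/s$, $\ \sup_B\hat l\le2+6D\max_kW_B(T_k)/s$.*

(b) *Let $\beta>1$ and $\alpha\triangleq(s^{1-\beta}E_\varphi W_B^\beta)^{1/\beta}$. If $\alpha D^2\to0$, then $\sup_B|\hat l-e^{-\Delta}|\le o(1)$ outside an event of probability at most $2/s+\sqrt\alpha$.*

**Proof.** Let $P$ be the law of $T_1$ and $P_s$ the empirical measure. We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) for half-spaces, whose VC dimension is $d+1$. They state that, with probability at least $1-2/s$, every half-space $H$ satisfies

$$|P_s(H)-P(H)|\le2\sqrt{\{P_s(H)+P(H)\}D/s}.$$

Each set $\{w(\theta,\cdot)>x\}$ is a half-space or is trivial. For $a>0$, put $w_a=w(\theta,\cdot)\wedge as$. Integrating over $0<x<as$ and using the Cauchy–Schwarz inequality gives

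$$|P_sw_a-Pw_a|\le2\sqrt{aD(P_sw_a+Pw_a)}.$$

As $Pw_a\le1$, it follows that, simultaneously for all $\theta$ and $a$,

$$|P_sw_a-Pw_a|\le4aD+\sqrt{8aD}.$$

For (a), take $a=\max_kW_B(T_k)/s$ and use $\sqrt{8x}\le1+2x$. For (b), take $a=\sqrt\alpha$. Then $\max_kW_B(T_k)>as$ has probability at most $\alpha^{\beta/2}\le\sqrt\alpha$. The truncation changes each mean by at most $(as)^{1-\beta}E_\varphi W_B^\beta\le\alpha$. $\square$

### A.2 Comparison with a Gaussian vector

In the rest of this appendix, (H1), (H2) and (H4) hold and $\varphi=O(\sqrt d)$. In particular $1/K\le\rho_1\le1-1/K$. Put

$$V(T)\triangleq\tfrac12|T|^2-\varphi\cdot T+\tfrac12\varphi^TR\varphi.$$

By (H1), uniformly in $T\in\mathbb R^d$ and $|\theta|\le C\sqrt d$,

$$\log w(\theta,T)=V(T)-\tfrac12|\theta-T|^2+o(d).\tag{8}$$

Let $P^\circ$ be the law $N(R\varphi,R)$. A Gaussian integration gives $\log E^\circ e^{\beta V}=\Psi(\beta)$. Set $k_n\triangleq\min(r_n^{1/3},\epsilon_n^{-1/5})\to\infty$ and $\mathcal E\triangleq\{|T|\le k_n\sqrt d\}$.

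**Lemma 3** *Let $F(T)=T^TST/2+\lambda\cdot T$, where $S$ is symmetric, $cI\le S\le CI$, $\|S^{1/2}RS^{1/2}\|\le1-c$ and $\lambda=O(\sqrt d)$. Then*

$$\log E_\varphi[e^F;\mathcal E]=\log E^\circ e^F+o(d).\tag{9}$$

*Let $Q\propto e^F1_{\mathcal E}P_\varphi$ and $Q^\circ\propto e^FP^\circ$ be the tilted probabilities. If $U=a|T|^2+b\cdot T$, with $a=O(1)$ and $b=O(\sqrt d)$, then $U=E_{Q^\circ}U+o(d)$ w.o.p. under $Q$.*

**Proof.** Put $m(x)=E_\varphi[e^{x\cdot T};\mathcal E]$ and $q(x)=x^TR\varphi+x^TRx/2$. For $|x|\le k_n^2\sqrt d$, (H1) gives $\Lambda(\varphi+x)-\Lambda(\varphi)=q(x)+o(d)$ uniformly. For larger $|x|$, we have $\log m(x)\le|x|^2/k_n$ and $q(x)\ge-|x|^2/k_n$. Hence

$$\log m(x)\le q(x)+2|x|^2/k_n+o(d)\quad\text{for all }x.$$

Uniformly for $|x|\le C\sqrt d$, (7) gives $P_{\varphi+x}(\mathcal E)\to1$, so that $\log m(x)=q(x)+o(d)$ there.

Let $X\sim N(\lambda,S)$. The two expectations in (9) equal $Em(X)$ and $Ee^{q(X)}$. The law of $X$ tilted by $e^{q}$ is Gaussian, with mean $O(\sqrt d)$ and covariance of bounded norm. Under this law, $|X|\le C\sqrt d$ has probability at least $1/2$, and $e^{2|X|^2/k_n}$ has mean $e^{o(d)}$. These two facts give the lower and upper bounds in (9).

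For small fixed $\tau>0$, (9) also applies to $F\pm\tau U$. Therefore

$$\log E_Qe^{\pm\tau(U-E_{Q^\circ}U)}\le C\tau^2d+o(d),$$

and Markov's inequality proves the last claim. $\square$

By (7), the contribution of $\mathcal E^c$ to $E_\varphi W_B^\beta$ is at most $e^{Cd-k_nd}$ for bounded $\beta$. It will be negligible in every use below.

### A.3 The tallest peak

Define $M\triangleq\inf_{0<\beta<1/\rho_1}\{L+\Psi(\beta)\}/\beta$.

**Lemma 4** *If $L=O(d)$, then $\log\hat l(\tilde\theta)\ge M-L-o(d)$ with probability tending to one. If also $\liminf L/d>0$, this holds w.o.p.*

**Proof.** W.o.p. all the $T_k$ have norm $O(\sqrt d)$, and so belong to $\Theta$. By (8), $\log\hat l(T_k)\ge V(T_k)-L-o(d)$. It is thus enough to find $k$ with $V(T_k)\ge M-o(d)$. We may assume that $L/d\to\gamma$. Note that $\Psi''=O(d)$ on $[0,1]$.

*Case $\gamma=0$.* Taking $\beta$ small shows that $M\le\Psi'(0)+o(d)$. Markov's inequality and (9), again with $\beta$ small, give $(V-\Psi'(0))_+/d\to0$ in probability. By (7), this convergence also holds in mean. On the other hand, $T$ has mean $R\varphi+o(\sqrt d)$ and covariance $R+o(1)$, so $E_\varphi V=\Psi'(0)+o(d)$. Hence $E_\varphi|V-\Psi'(0)|=o(d)$, and $k=1$ will do.

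*Case $\gamma>0$.* Let $Q^\circ_\beta\propto e^{\beta V}P^\circ$. Its Kullback divergence from $P^\circ$ is $H(\beta)=\beta\Psi'(\beta)-\Psi(\beta)$. This function increases from $0$ to $\infty$ and is at most $C\beta^2d$ on $[0,1]$. Fix a small $\eta>0$, and put

$$L'=L-\eta d,\qquad\beta=\min\{H^{-1}(L'),\,1/\rho_1-\eta\}.$$

Then $\beta\ge c$, with $c$ independent of $\eta$.

Let $e_1$ be a unit eigenvector for $\rho_1$. Let $Q^\circ$ be the translate of $Q_\beta^\circ$ by $xe_1$, where $x\ge0$ is chosen so that $\mathrm{KL}(Q^\circ\|P^\circ)=L'$, with $x=0$ if $H(\beta)=L'$. Since $R\le I$, both laws have their mean within $\sqrt{2L}$ of $R\varphi$, so $x^2\le8L$. It follows that

$$\mathrm{KL}(Q^\circ\|Q^\circ_\beta)=\tfrac12(1/\rho_1-\beta)x^2\le4\eta L.$$

From the identity $L'=\mathrm{KL}(Q^\circ\|Q^\circ_\beta)+\beta E_{Q^\circ}V-\Psi(\beta)$, we get $E_{Q^\circ}V\ge M-C\eta d$.

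The law $Q^\circ$ has the form considered in Lemma 3, with $S=\beta I$ and $\lambda=-\beta\varphi+(1/\rho_1-\beta)xe_1$. Under the corresponding $Q$, with probability tending to one,

$$V\ge M-(C+1)\eta d\quad\text{and}\quad\log(dQ/dP_\varphi)\le L-\eta d/2.$$

The first inequality therefore has $P_\varphi$-probability at least $e^{\eta d/2}/(2s)$. W.o.p. one of the $s$ simulations satisfies it. $\square$

### A.4 Proof of Theorem 1

Taking $\beta=1+1/(2K)$ shows that $L_*(\varphi)=O(d)$. For $\beta\ge1$, $\Psi$ is increasing and $\Psi(\beta)\ge\beta\operatorname{tr}R/2$. The minimizer in the definition of $L_*(\varphi)$ is therefore bounded away from $1$. Decreasing it by a small constant, we find for every $\eta>0$ a value $\beta$ such that

$$1+c\le\beta\le1/\rho_1-c,\qquad\frac{\Psi(\beta)}{\beta-1}\le(1+\eta)L_*(\varphi).\tag{10}$$

**Part (a).** Take $\beta$ as in (10) with $\eta=\varepsilon/2$. Let $B$ be the centered ball of radius $r'\sqrt d$. For $r'$ large, (6) and (H2) show that w.o.p. both $\hat l$ and $e^{-\Delta}$ are at most $e^{-d}$ outside $B$. By (8) and (9),

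$$s^{1-\beta}E_\varphi W_B^\beta\le\exp\{\Psi(\beta)-(\beta-1)L+o(d)\}\le e^{-cL}.$$

Since $L\ge cd$, we have $D=O(L^2)$. Lemma 2(b) then gives $\sup_\Theta|\hat l-e^{-\Delta}|\le o(1)$ w.o.p. On this event $\Delta(\tilde\theta)\to0$, and $|\tilde\theta|\to0$ by (H2).

**Part (b).** Let $B$ be the centered ball of radius $\tau\sqrt d$, with $\tau\in(0,1)$. Since $A\ge0$, we have $W_B\le w(0,T)e^{\tau\sqrt d|T|}$. Put $\Psi_0(\beta)=\beta(\beta-1)\varphi^TR\varphi/2$. For $0<\beta\le1$, Jensen's inequality and (7) give

$$E_\varphi W_B^\beta\le e^{\Lambda((1-\beta)\varphi)-(1-\beta)\Lambda(\varphi)}E_{(1-\beta)\varphi}e^{\beta\tau\sqrt d|T|}\le e^{\Psi_0(\beta)+C\beta\tau d+o(d)}.$$

For the same values of $\beta$,

$$\sup_B\hat l\le\frac1s\Big(\sum_kW_B(T_k)^\beta\Big)^{1/\beta}.\tag{11}$$

Let $M_0=\inf_{0<\beta\le1}\{L+\Psi_0(\beta)\}/\beta$. Restricting this infimum to $[\tau,1]$ increases it by at most $C\tau d$. Markov's inequality thus shows that, with probability tending to one,

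$$\log\sup_B\hat l\le M_0-L+C\tau d,\tag{12}$$

where $C$ depends only on $K$ and $r$.

We now compare $M$ with $M_0$. For $\beta\le1$, (3) gives $\Psi(\beta)\ge\Psi_0(\beta)+\beta\operatorname{tr}R/2$. For $\beta>1$, the hypothesis gives $(\beta-1)L\le(1-\varepsilon)\Psi(\beta)$. As $M_0\le L$, this yields

$$\frac{L+\Psi(\beta)}\beta\ge L+\frac{\varepsilon\Psi(\beta)}\beta\ge M_0+\frac\varepsilon2\operatorname{tr}R.$$

Hence $M\ge M_0+\varepsilon d/(2K)$. Choose $\tau$ with $C\tau<\varepsilon/(2K)$. Lemma 4 and (12) then show that $\tilde\theta\notin B$ with probability tending to one. $\square$

## B Proofs of Section 5

### B.1 The first rounds

**Lemma 5** *Assume (H1)–(H3) and let $(\theta_0,t)$ be admissible. For any $s\ge1$ and any integer $t'\in[t_0/2,t]$, we have $|\theta_{t'}|\le C\sqrt d+O_P(1)$, where $C$ depends only on $K$.*

**Proof.** Consider a run from $\varphi$ with $\Delta(\varphi)\le\bar\Delta$. By convexity of $\Lambda$, the function maximized in (H3) is at most $\Delta(\varphi)-\Delta(\theta)$. By (H2), it attains its maximum at some $\theta'$, and $|\theta'-\varphi|\le2\sqrt{2K\Delta(\varphi)}$.

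Let $\bar T$ be the average of the $T_k$. Jensen's inequality gives

$$\log\hat l(\tilde\theta)\ge\log\hat l(\theta')\ge-\Delta(\varphi)+G(\varphi)+(\theta'-\varphi)\cdot\{\bar T-\nabla\Lambda(\varphi)\}.$$

For a unit vector $e$, (H2) gives $E\exp[e\cdot\{\bar T-\nabla\Lambda(\varphi)\}]\le e^{K/2}$. Combining these facts with Lemma 1 for $\eta=1/(2K)$, we obtain

$$\Big(1-\frac1{2K}\Big)\Delta(\tilde\theta)\le\Big(1-\frac1K\Big)\Delta(\varphi)+C\sqrt{\Delta(\varphi)}\,\xi+Cd+\xi,$$

where $\xi\ge0$ and $P(\xi>x)\le Ce^{-x}$. Hence, for some $q<1$ depending only on $K$,

$$\sqrt{\Delta(\tilde\theta)}\le q\sqrt{\Delta(\varphi)}+C\sqrt d+C\xi.$$

Since $\bar\Delta/d\to\infty$, the probability of leaving $\{\Delta\le\bar\Delta\}$ within $t$ rounds is at most $Ct\exp(-c\bar\Delta^{1/2})\to0$. Let $\xi_j$ be the variable $\xi$ of round $j$, set to $0$ after such an exit. If no exit occurs,

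$$\sqrt{\Delta(\theta_{t'})}\le q^{t'}\sqrt{\Delta(\theta_0)}+C\sqrt d+C\sum_{j\le t'}q^{t'-j}\xi_j.$$

The first term is at most $\sqrt d$ when $C_K$ is large, and the sum has bounded mean. The claim follows from (H2). $\square$

**Proof of Theorem 2.** By Lemma 5, $\theta_{t-1}=O_P(1)$, so it suffices to study one run from a bounded $\varphi$. On any fixed ball $B$, (7) gives $E_\varphi W_B^2\le C$. Lemma 2(b) applies with $\beta=2$, $\alpha=O(s^{-1/2})$ and $D=O(\log s)$. By (6) and (H2), both $\hat l$ and $e^{-\Delta}$ are uniformly small outside a large ball, with probability close to one. Thus $\sup_\Theta|\hat l-e^{-\Delta}|\to0$ in probability, and $\tilde\theta$ is efficient. $\square$

### B.2 Growing dimension

**Lemma 6** *Assume (H1), (H2) and (H4), with $\varphi=O(\sqrt d)$ and $L=O(d)$. Each of the following holds with probability tending to one.*

(a) *If $\theta=O(\sqrt d)$ is deterministic and $(\theta-\varphi)^TR(\theta-\varphi)/2\le L-cd$, then $\hat l(\theta)\ge e^{-\Delta(\theta)}/2$.*

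(b) *If $J$ is symmetric, commutes with $R$, and satisfies $0\le J\le CI$ and $I-R-RJ\ge cI$, then*

$$\log\hat l(\tilde\theta)+\tfrac12\tilde\theta^TJ\tilde\theta\le-\tfrac12\log\det(I-R-RJ)+o(d).$$

**Proof.** (a) Put $X=p_\theta/p_\varphi$. Under $P_\theta$, $\log X$ has mean $(\theta-\varphi)^TR(\theta-\varphi)/2+o(d)$ and variance $O(d)$. Under $P_\varphi$, the mean of $X1\{X\le se^{-cd/2}\}$ therefore tends to $1$. The average of $s$ copies of this variable has variance at most $e^{-cd/2}$, and Chebyshev's inequality concludes.

(b) W.o.p. $\tilde\theta=O(\sqrt d)$, so $\tilde\theta$ is interior to $\Theta$. The first order condition reads

$$\sum_k\pi_kT_k=\nabla A(\tilde\theta)=\tilde\theta+o(\sqrt d),\qquad\pi_k=\frac{w(\tilde\theta,T_k)}{s\,\hat l(\tilde\theta)}.$$

Jensen's inequality and (8) give

$$\hat l(\tilde\theta)\,e^{\tilde\theta^TJ\tilde\theta/2}\le e^{o(d)}\,\frac1s\sum_k\exp\{V(T_k)+T_k^TJT_k/2\}.$$

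W.o.p. all the $T_k$ lie in $\mathcal E$. By (9) with $S=I+J$, each summand restricted to $\mathcal E$ has mean $\det(I-R-RJ)^{-1/2}e^{o(d)}$. Markov's inequality concludes. $\square$

**Proof of Theorem 3.** Part (a) follows from Lemma 5 at time $t-1$, from (4) and from Theorem 1(b).

For the other parts, apply (10) at $\varphi=0$ with $\eta=\varepsilon/8$, and write $\beta=1+b$. Then $b\ge c$, $I-R-bR\ge cI$ and

$$L_1\triangleq-\frac1{2b}\log\det(I-R-bR)\le(1+\varepsilon/8)L_0.$$

Using this $\beta$ in (3) gives $L_*(\varphi)\le L_1+C|\varphi|^2$. For $\delta$ small, the proof of Theorem 1(a) thus shows that a run from $|\varphi|^2\le\delta d$ returns $|\tilde\theta|=o(1)$ w.o.p. A union bound over the rounds proves (b).

We turn to (c). If $L/d\to\infty$, Lemma 5 and Theorem 1(a) suffice, so assume $L=O(d)$. Put $\kappa=-\frac12\log\det(I-R)$, and note that $d/(2K)\le\kappa\le bL_1$. The following three statements hold with probability tending to one for a run from $\varphi=O(\sqrt d)$.

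*Step 1. If $\varphi^TR\varphi>6L_1$, then $\Delta(\tilde\theta)\le\Delta(\varphi)-\kappa+o(d)$.*

Define $x\in(0,1)$ by $x^2\varphi^TR\varphi=6L_1$. Lemma 6(a) applies at $\theta=(1-x)\varphi$. Since $(1-x)^2\le1-x^2$ and $I-R\ge bR$,

$$\log\hat l(\tilde\theta)\ge-(1-x)^2\Delta(\varphi)-o(d)\ge-\Delta(\varphi)+3bL_1-o(d).$$

Lemma 6(b) with $J=I-R$ gives $\log\hat l(\tilde\theta)+\Delta(\tilde\theta)\le2\kappa+o(d)$. The claim follows from these two inequalities.

*Step 2. If $\varphi^TR\varphi\le6L_1$, then $|\tilde\theta|^2\le2L_1+o(d)$.*

Lemma 6(a) at $\theta=0$ gives $\hat l(\tilde\theta)\ge1/2$. Now apply Lemma 6(b) with $J=bI$.

*Step 3. If $|\varphi|^2\le2L_1+o(d)$, then $|\tilde\theta|=o(1)$.*

Take $\beta=1+b/2$ in (3). Then $\beta\rho_j\le1$ and $1-\beta\rho_j\ge(1-\rho_j)/2$. Hence

$$L_*(\varphi)\le2L_1+|\varphi|^2\le(4+\varepsilon/2)L_0+o(d),$$

and Theorem 1(a) applies.

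Let $N$ be a large integer depending only on $K$, and take $C_K$ large enough that $N\le t_0/2$. By Lemma 5, $\Delta(\theta_{t-N})\le Cd$ with probability tending to one, where $C$ does not depend on $N$. Step 1 can then occur at most $4KC+1$ times in succession. It is followed by Step 2 and by Step 3, whose hypothesis holds at each remaining round. Taking $N\ge4KC+3$ completes the proof. $\square$

### B.3 One round with equal fractions

We now work under the hypotheses of Theorem 4. The preceding proofs use $R$ only through (H1) and the bounds on its spectrum, so we may replace it by $\rho I$.

Suppose that $2\Delta(\varphi)/d\to u$. By (H1) and (H2), this means $\bar\rho|\varphi|^2/d\to u$. Then $\Psi/d\to\psi$ and $L_*(\varphi)/d\to\gamma_*(u)$, where

$$\psi(\beta)=-\frac12\log(1-\beta\rho)+\frac{\beta(\beta-1)\rho u}{2(1-\beta\rho)},\qquad\gamma_*(u)=\min_{1<\beta<1/\rho}\frac{\psi(\beta)}{\beta-1}.$$

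The function $\gamma_*$ is continuous and strictly increasing, with $\gamma_*(0)=\gamma_0$ and $\gamma_*(u)\ge\gamma_0+\rho u/2$.

The function $\{\gamma+\psi(\beta)\}/\beta$ decreases and then increases on $(0,1/\rho)$. From now on, $\beta$ denotes its minimizer, and we put $z=\bar\rho/(1-\beta\rho)>\bar\rho$. Thus $\beta>1$ exactly when $z>1$. The equation $\beta\psi'-\psi=\gamma$ becomes

$$2\gamma=\frac z{\bar\rho}-1-\log\frac z{\bar\rho}+\frac{(z-\bar\rho)^2u}{\rho\bar\rho}.\tag{13}$$

Its right side increases with both $z$ and $u$, so it defines a smooth decreasing function $z(u)$. Put

$$\Phi(u)\triangleq\rho z+(1-z)^2u,\qquad h(u)\triangleq\frac{\gamma+\psi(\beta)}\beta-\gamma=\psi'(\beta)-\gamma.$$

Since $\psi(1)>0$, the shape of $\{\gamma+\psi(\beta)\}/\beta$ gives the following rule:

$$\gamma<\gamma_*(u)\ \text{ if }z\le1;\qquad\gamma_*(u)-\gamma\text{ has the sign of }h(u)\ \text{ if }z>1.\tag{14}$$

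**Lemma 7** *If $\gamma<\gamma_*(u)$, then $2\Delta(\tilde\theta)=\Phi(u)d+o(d)$ w.o.p. If $\gamma=\gamma_*(u)$, the distance from $2\Delta(\tilde\theta)/d$ to $\{0,\Phi(u)\}$ tends to $0$ in probability.*

**Proof.** Fix $\eta>0$ and a large $r'$, and let

$$B=\big\{\theta:\ |\theta|\le r'\sqrt d,\ \ \big|\bar\rho|\theta|^2/d-\Phi(u)\big|\ge\eta\big\}.$$

Under $Q_\beta^\circ$, $T$ has mean $(1-z)\varphi$ and covariance $(\rho z/\bar\rho)I$. The mean of $\bar\rho|T|^2/d$ therefore tends to $\Phi(u)$. By Lemma 3, under the corresponding tilt of $P_\varphi$, $T$ is w.o.p. at distance at least $c\sqrt d$ from $B$. Together with (8) and (9), this gives $E_\varphi W_B^\beta\le e^{(\psi(\beta)-c)d}$. Markov's inequality then shows that, w.o.p.,

$$\frac1s\Big(\sum_kW_B(T_k)^\beta\Big)^{1/\beta}\le e^{(h(u)-c)d}.\tag{15}$$

Suppose that $\gamma<\gamma_*(u)$. Lemma 4 gives $\hat l(\tilde\theta)\ge e^{h(u)d-o(d)}$ w.o.p. If $\beta\le1$, then (11) and (15) show that $\tilde\theta\notin B$. If $\beta>1$, then $h(u)>0$ by (14), and Lemma 2(a) gives $\sup_B\hat l\le2+6De^{(h(u)-c)d}$. As $D=O(d^2)$, again $\tilde\theta\notin B$ w.o.p. Since $|\tilde\theta|\le r'\sqrt d$ w.o.p., the first claim follows.

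Suppose that $\gamma=\gamma_*(u)$. Then $\beta>1$ and $h(u)=0$, so $s^{1-\beta}E_\varphi W_B^\beta\le e^{-cd}$. By Lemma 2(b), $\hat l$ tends to $0$ uniformly on $B\cap\{|\theta|^2\ge\eta d\}$. Since $\gamma>\rho u/2$ and, more precisely, $\gamma\ge\gamma_0+\rho u/(2\bar\rho)$ by (4), Lemma 6(a) gives $\hat l(0)\ge1/2$ with probability tending to one. This proves the second claim. $\square$

### B.4 The limiting recursion

**Lemma 8** *We have $\Phi'<\rho^2$ on $[0,\infty)$. The only fixed point of $\Phi$ is $u_\gamma$, and $|\Phi'(u_\gamma)|<1$. The iterates of $\Phi$ converge to $u_\gamma$ uniformly on compact sets. Finally, $\gamma_*(u_\gamma)-\gamma$ has the sign of $\gamma_1-\gamma$.*

**Proof.** Differentiating (13) gives $dz/du=-z(z-\bar\rho)/(\rho+2zu)$. Hence

$$\Phi'(u)=\frac{\rho\,\{1-(1+\rho)z\}+2zu\,\rho(1-z)}{\rho+2zu}.\tag{16}$$

This is a convex combination of $1-(1+\rho)z$ and $\rho(1-z)$. Both are less than $\rho^2$, and both exceed $-1$ when $z\le1$.

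A fixed point must satisfy $z<2$ and $u=\rho/(2-z)$. Substitution in (13) gives $\gamma=\Gamma(z)$, and also shows that $\Gamma$ is increasing. So $u_\gamma$ is the unique fixed point. At this point,

$$\Phi'(u_\gamma)=\frac{(2-z)(1-z)-\rho z^2}{2+z}>\frac{2-3z}{2+z}>-1,\qquad2h(u_\gamma)=\log\frac z{\bar\rho}-\frac{z-1}{2-z}.$$

The last expression is positive at $z=1$ and strictly decreasing on $(1,2)$, where it vanishes at $z_1$. With (14), this proves the statement on signs.

We next exclude cycles of length two. Suppose that $\Phi$ exchanges $u'<u''$, and let $z'>z''$ be the corresponding values of $z$. Then $\Phi'=-1$ somewhere in between, so $z'>1$ by (16). Put $p=(1-z')(1-z'')$. The two cycle equations force $|p|<1$ and give

$$u'=\frac{\rho\{z''+(1-z'')^2z'\}}{1-p^2},\qquad u''=\frac{\rho\{z'+(1-z')^2z''\}}{1-p^2}.$$

Substituting these in (13) and subtracting the two resulting equations yields

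$$\bar\rho\,\frac{\log(z'/z'')}{z'-z''}=\frac{(1-\rho^2)z'z''}{1-p^2}+\frac{2\rho}{1+p}.$$

Now $z'z''>\bar\rho$. Since the logarithmic mean dominates the geometric mean, the left side is less than $\sqrt{\bar\rho}\le1-\rho/2$. The right side exceeds $(1-\rho^2)\bar\rho+\rho=1-\rho^2\bar\rho\ge1-\rho/4$. This is a contradiction.

As $0<\Phi(u)\le\Phi(0)+\rho^2u$, the map $\Phi$ sends every sufficiently large interval $[0,a]$ into itself. By the theorem of Coppel (1955), every orbit of a continuous self-map of a compact interval with no cycle of length two converges to a fixed point. The convergence is uniform by compactness, because $\Phi$ is a contraction near $u_\gamma$. $\square$

**Proof of Theorem 4.** (a) Here $\gamma<\gamma_*(u)$ for every $u$. For any fixed $N$, Lemma 5 places $2\Delta(\theta_{t-N})/d$ in a compact interval that does not depend on $N$, with probability tending to one. By Lemma 7, the next $N$ values follow the iterates of $\Phi$ up to $o_P(1)$. Let $N\to\infty$ and use Lemma 8.

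(b) By Lemma 8, there is a closed interval centered at $u_\gamma$ on which $\Phi$ is a contraction and $\gamma<\gamma_*(u)$. Fix a small $\eta>0$. From this interval, Lemma 7 shows that a round departs from $\Phi$ by more than $\eta$ with probability at most $e^{-cd}$. Since $\log t=o(d)$, with probability tending to one no round does so. The sequence then stays in the interval and ends within $C\eta+o(1)$ of $u_\gamma$.

(c) By Lemma 8, $\gamma=\gamma_*(\bar u)$ for some $\bar u>u_\gamma$. From $u<\bar u$, a run is efficient by Theorem 1(a). For $u\ge\bar u$, the bound $\Phi'<\rho^2$ gives $\Phi(u)\le u-\delta$, where $\delta=(1-\rho^2)(\bar u-u_\gamma)>0$. By Lemma 7, a round therefore takes $u$ to at most $(u-\delta)_++o_P(1)$, uniformly on compact sets. Starting from the bound of Lemma 5, a bounded number of rounds gives $\Delta=o_P(d)$. The next round is efficient.

Finally, $\gamma_1=\gamma_*(u_{\gamma_1})>\gamma_*(0)=\gamma_0$. Let $\rho\to1$ and put $\ell=\log(1/\bar\rho)$. The defining equations give $z_0\sim\ell$ and $1/(2-z_1)\sim\ell$. Hence $\gamma_0\sim\ell/(2\bar\rho)$ and $\gamma_1\sim2\ell/\bar\rho$. $\square$

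## C Proof of Proposition 1

In this appendix we use the original coordinates.

**Part (a).** Let $\tau$ be the sufficient statistic of one complete observation, and put

$$\lambda_Y(\theta)=\log E_{\theta_*}\big[e^{(\theta-\theta_*)\cdot\tau}\mid Y\big].$$

Choose a polytope inside the natural parameter space that contains a neighborhood of $\Theta$. On it, the convex function $\lambda_Y$ is bounded above by the maximum of its values at the vertices, and $e^{\lambda_Y}$ is integrable at each vertex. By Jensen's inequality, $\lambda_Y$ is bounded below by $-CE_{\theta_*}(|\tau|\mid Y)$. The supremum $U$ of $|\lambda_Y|$ over the polytope therefore has all moments.

On a smaller compact neighborhood of $\Theta$, (5) gives $E_\theta(e^{c|\tau|}\mid Y)\le Ce^{2U}$, and hence $E_\theta(|\tau|^2\mid Y)\le C(1+U)^2$. By the uniform strong law of large numbers, $n^{-1}\sum_i\lambda_{Y_i}$ converges uniformly there, together with its first two derivatives. Consequently the MLE is consistent and $\Delta/n\to\mathcal K$ in $C^2$. This gives (H1) with $r_n=n^{1/4}$. It also gives (H2), because $\mathcal K$ is positive away from $\theta_*$ and has a positive definite Hessian at $\theta_*$.

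On a small fixed neighborhood of $\theta_*$, a gradient step shows that $G(\varphi)\ge c|\nabla\Delta(\varphi)|^2/n$. By strong convexity, this is at least $c\Delta(\varphi)$. On the rest of $\{\mathcal K\le\delta\}$, $G/n$ converges uniformly to the population gain. That gain is continuous and vanishes only at fixed points of EM, so it is bounded away from zero there. Since $\Delta/n$ is bounded, and $\{\Delta\le n\delta'\}\subset\{\mathcal K\le\delta\}$ for large $n$, (H3) follows.

**Part (b).** Let $Y_i\in\{-1,1\}$ be the responses and $x_i$ the covariates. Then

$$\nabla^2A=\sum_ix_ix_i^T,\qquad\nabla^2\Lambda(\theta)=\sum_iv(Y_ix_i\cdot\theta)\,x_ix_i^T,$$

where $v(a)$ is the variance of a $N(a,1)$ variable conditioned to be positive. The function $v$ is continuous, takes values in $(0,1)$, and has limits $0$ at $-\infty$ and $1$ at $+\infty$.

Since $d/n\to0$, we have $\|n^{-1}\nabla^2A-I\|\to0$ in probability. The sets $\{Yx\cdot\theta\le0\}$ and $\{|x\cdot e|\le a\}$ form classes of VC dimension $O(d)$, so their empirical frequencies converge uniformly. The statements below hold with probability tending to one.

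Each set $\{Yx\cdot\theta\le0\}$ has probability at least the Bayes classification error, which is bounded below because $\theta_*$ is bounded. So, for some $a>0$, every $\theta$ and every unit vector $e$ admit at least $cn$ indices with $Y_ix_i\cdot\theta\le0$ and $|x_i\cdot e|>a$. It follows that $\nabla^2\Delta\ge cnI$ everywhere. Together with $\nabla^2\Lambda\le\nabla^2A$, this gives existence of the MLE and (H2). It also gives (H3) with $\bar\Delta=\infty$, since $G=\frac12\nabla\Delta^T(\nabla^2A)^{-1}\nabla\Delta$.

Let $N$ be standard normal and fix $b>0$. Uniform convergence over slabs shows that $n^{-1}\sum_i\{(x_i\cdot e)^2\wedge b\}\to E(N^2\wedge b)$ uniformly in $e$. The same holds without truncation. If $\omega$ is a concave modulus of continuity of $v$, then, uniformly in $\theta$ and $\theta'$,

$$n^{-1}\|\nabla^2\Lambda(\theta)-\nabla^2\Lambda(\theta')\|\le b\,\omega(2|\theta-\theta'|)+E(N^2-b)_++o(1).$$

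Letting $b\to\infty$ proves (H1) with $r_n=(n/d)^{1/4}$.

Finally, the log-likelihood is nonpositive and equals $-n\log2$ at the origin. By strong concavity, the MLE $\hat\theta$ is bounded. For suitable constants and every unit vector $e$, at least $n/2$ indices then satisfy $|x_i\cdot\hat\theta|\le C$ and $|x_i\cdot e|\ge c$. Thus $R\ge cI$, and (H4) holds. $\square$

## References

Bengtsson, T., Bickel, P., Li, B. (2008). Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. *IMS Collections*, **2**, 316-334.

Block, A., Shetty, A. (2026). Partition function estimation under bounded f-divergence. arXiv:2602.23535.

Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.*, **9**, 323-375.

Celeux, G., Diebolt, J. (1985). The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Comput. Statist. Quart.*, **2**, 73-82.

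Chatterjee, S., Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*, **28**, 1099-1135.

Coppel, W.A. (1955). The solution of equations by iteration. *Proc. Cambridge Philos. Soc.*, **51**, 41-43.

Dempster, A.P., Laird, N.M., Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc.* (Ser. B), **39**, 1-38.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, **24**, 2613-2626.

Douc, R., Cappé, O., Moulines, E., Robert, C.P. (2002). On the convergence of the Monte Carlo maximum likelihood method for latent variable models. Manuscript version; published, with O. Cappé as first author, in *Scand. J. Statist.*, **29**, 615-635.

Geyer, C.J. (1994). On the convergence of Monte Carlo maximum likelihood calculations. *J. Roy. Statist. Soc.* (Ser. B), **56**, 261-274.

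Geyer, C.J. (1996). Estimation and optimization of functions. In *Markov Chain Monte Carlo in Practice* (W.R. Gilks, S. Richardson and D.J. Spiegelhalter, eds.). Chapman and Hall, London.

Geyer, C.J., Thompson, E.A. (1992). Constrained Monte Carlo maximum likelihood for dependent data. *J. Roy. Statist. Soc.* (Ser. B), **54**, 657-699.

Lucibello, C., Mézard, M. (2024). Exponential capacity of dense associative memories. *Phys. Rev. Lett.*, **132**, 077301.

Miasojedow, B., Niemiro, W., Palczewski, J., Rejchel, W. (2016). Asymptotics of Monte Carlo maximum likelihood estimators. *Probab. Math. Statist.*, **36**, 295-310.

Nielsen, S.F. (2000). The stochastic EM algorithm: estimation and asymptotic results. *Bernoulli*, **6**, 457-489.

Shtarkov, Y.M. (1987). Universal sequential coding of single messages. *Problems Inform. Transmission*, **23**, 175-186.

Sung, Y.J., Geyer, C.J. (2007). Monte Carlo likelihood inference for missing data models. *Ann. Statist.*, **35**, 990-1011.

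Swaminathan, A., Joachims, T. (2015). The self-normalized estimator for counterfactual learning. *Advances in Neural Information Processing Systems*, **28**.

Wei, G., Tanner, M. (1990). A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *J. Amer. Statist. Assoc.*, **85**, 699-704.
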